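# A short proof of the limit theorems for non-causal least squares with sinc-interpolated white inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A continuous-time system with a band-limited input has a non-causal discrete-time equivalent. The main theorems of González, Rojas and Hjalmarsson state that least squares estimates any fixed window of its impulse response consistently, with an asymptotically Gaussian error. We give short, self-contained proofs for stable systems, sinc-interpolated i.i.d. inputs of finite variance, and output noise that is independent of the input. One rearrangement of a finite sum replaces the ergodic and central limit lemmas used in the original argument, and only second moments are needed. Strong consistency holds for any such noise with zero mean and constant finite variance. Asymptotic normality holds if, in addition, the sample autocovariances of the noise converge in mean to constants. The original statement leaves the noise condition unspecified, and we show that no weaker condition on the noise alone is sufficient. The proof also gives the asymptotic covariance in closed form.

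***Index terms***—System identification; band-limited signals; least squares; martingales.

## I. Introduction

The discrete-time model of a sampled continuous-time system depends on what the input does between samples. A band-limited input is the sinc interpolation of its past and future samples, so the resulting model is non-causal in general. González, Rojas and Hjalmarsson [1] used this fact to estimate continuous-time frequency responses by fitting non-causal finite impulse response (FIR) models. Their main theoretical results are the strong consistency and the asymptotic normality of the least-squares estimator [1, Theorems 3.1 and 3.2].

The proofs in [1] obtain the required limits from an ergodic lemma for sample covariances [2, Lemma 3.1] and a central limit lemma [3, Lemma A4.1]. The work behind results of this kind can be seen in [4], where the standard route is written out for causal FIR systems. That route uses an ergodic theorem for filtered noise, moments of order greater than four, a central limit theorem for $m$-dependent variables, and an approximation lemma for passing to the limit in $m$. Finite-sample analyses of related FIR problems are given in [5], [6].

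The band-limited setting has three further complications. The residual depends on future inputs, its filter is typically not absolutely summable, and every residual changes when the experiment is lengthened. We remove all three at once by assigning each product of two input samples to the later of its two time indices. Apart from a bounded number of edge terms, the correlation between regressor and residual then becomes

$$e_1z_1+\dots+e_Nz_N,$$

where $e_m$ is the $m$-th input sample. The factor $z_m$ depends only on the noise and on earlier inputs, and it does not depend on $N$. Both limit laws for such a sum can be proved directly in a few lines.

The individual devices are classical. Writing a quadratic form as a martingale is standard, see, e.g., [7], [8], and martingale methods were applied to sample autocorrelations in [9]. The fact that second moments suffice for sample autocorrelations is due to Anderson and Walker [10]. Our strong law uses Rajchman's argument along the squares [11, Theorem 5.1.2], and our Gaussian limit uses the conditional characteristic functions of [12], [13]. The contribution here is the reduction of the theorems of [1] to these elementary arguments, which we give in full.

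Specifically, for a stable system, i.i.d. input samples of finite variance, and zero-mean noise of constant variance that is independent of the input:

- We prove strong consistency with no assumption on the dependence between noise samples.
- We prove asymptotic normality, with an explicit covariance, when the sample autocovariances of the noise converge in mean to constants.
- We show that this noise condition is necessary if the normality theorem, including its covariance formula, is to hold for all such systems and inputs.

Section II fixes the setting. Section III states the theorems and derives the identity behind them, Section IV gives two examples, and Section V concludes. The remaining proofs are in the Appendix.

## II. Preliminaries

Let $h>0$ be the sampling period. As in [1], an experiment of length $N$ is described by

$$u(t)=\sum_{n=1}^N e_n\operatorname{sinc}\Big(\frac{t-nh}{h}\Big),\qquad x(t)=\int_0^\infty g(\tau)u(t-\tau)\,\mathrm d\tau,\qquad y_k=x(kh)+v_k,\tag{1}$$

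where $k=1,\dots,N$ and $\operatorname{sinc}(t)=\sin(\pi t)/(\pi t)$. All signals are real, and the following assumptions hold throughout.

- **(A1)** The system is stable: $\int_0^\infty|g(\tau)|\,\mathrm d\tau<\infty$.
- **(A2)** The sequence $e_1,e_2,\dots$ is white noise: it is i.i.d., with mean zero and variance $\lambda^2\in(0,\infty)$.
- **(A3)** The sequence $v=(v_1,v_2,\dots)$ is independent of $(e_n)$, and each $v_k$ has mean zero and variance $\sigma^2<\infty$.

We set $e_k=v_k=0$ for $k\le0$, and write $\|X\|=(\mathbb E X^2)^{1/2}$ for a random variable $X$. The sampled input $u_k:=u(kh)$ equals $e_k$ for $1\le k\le N$ and is zero otherwise.

Let $G(i\omega)=\int_0^\infty g(\tau)\exp(-i\omega\tau)\,\mathrm d\tau$. Since $\operatorname{sinc}(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\exp(i\theta t)\,\mathrm d\theta$, the band-limited equivalent impulse response, denoted $g^*_{\mathrm{BL}}(kh)$ in [1], is

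$$\rho_k^*:=\frac1h\int_0^\infty g(\tau)\operatorname{sinc}\Big(k-\frac\tau h\Big)\mathrm d\tau=\frac1{2\pi h}\int_{-\pi}^{\pi}G(i\theta/h)\exp(i\theta k)\,\mathrm d\theta,\qquad k\in\mathbb Z.\tag{2}$$

By (A1), these are the Fourier coefficients of a bounded function. Bessel's inequality, and substitution of the finite sum $u$ into $x$, give the next result.

**Proposition 2.1.** *We have $\sum_{k\in\mathbb Z}(\rho_k^*)^2<\infty$ and $x(kh)=h\sum_{n=1}^N\rho^*_{k-n}e_n$.*

*Remark 2.1.* If $G(i\pi/h)$ is not real, the periodic extension of $\theta\mapsto G(i\theta/h)$ has a jump at $\pi$. Then $(\rho_k^*)$ is not absolutely summable, which is why we work with square summability only.

## III. Analysis of the non-causal least-squares estimator

### A. Consistency and asymptotic distribution

Fix integers $M_{nc},M_c$ with $M_{nc}+M_c\ge0$, and let $J=\{-M_{nc},\dots,M_c\}$. The target is $\boldsymbol\rho^*=(\rho_j^*)_{j\in J}$ and the regressor is $\boldsymbol\varphi_k=h(u_{k-j})_{j\in J}$. The estimator is

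$$\hat{\boldsymbol\rho}_N=\Big[\sum_{k=1}^N\boldsymbol\varphi_k\boldsymbol\varphi_k^\top\Big]^{-1}\sum_{k=1}^N\boldsymbol\varphi_ky_k,$$

with an arbitrary value when the matrix is singular.

Let $d$ be the unmodeled part of the impulse response, so that $d_k=\rho_k^*$ for $k\notin J$ and $d_k=0$ for $k\in J$. By Proposition 2.1, the residual is

$$w_k:=y_k-\boldsymbol\varphi_k^\top\boldsymbol\rho^*=v_k+h\sum_{n=1}^Nd_{k-n}e_n.\tag{3}$$

Whenever the inverse exists,

$$\hat{\boldsymbol\rho}_N-\boldsymbol\rho^*=\Big[\frac1N\sum_{k=1}^N\boldsymbol\varphi_k\boldsymbol\varphi_k^\top\Big]^{-1}\frac1N\sum_{k=1}^N\boldsymbol\varphi_kw_k.\tag{4}$$

The next two theorems carry the same numbers as in [1].

**Theorem 3.1.** *Under (A1)–(A3), $\hat{\boldsymbol\rho}_N\to\boldsymbol\rho^*$ almost surely.*

**Theorem 3.2.** *Assume (A1)–(A3), and suppose that there are constants $r_\tau$ such that*

$$\frac1N\sum_{k=1}^Nv_kv_{k+\tau}\to r_\tau\quad\text{in }L^1,\qquad \tau=0,\dots,M_{nc}+M_c.\tag{5}$$

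*Then the limit defining $\mathbf P_{\mathrm{LS}}$ below exists, and*

$$\sqrt N(\hat{\boldsymbol\rho}_N-\boldsymbol\rho^*)\xrightarrow{\text{dist.}}\mathcal N(\mathbf 0,\mathbf P_{\mathrm{LS}}),\qquad \mathbf P_{\mathrm{LS}}:=\lim_{N\to\infty}\frac1{h^4\lambda^4N}\sum_{k,n=1}^N\mathbb E\{\boldsymbol\varphi_kw_kw_n\boldsymbol\varphi_n^\top\}.\tag{6}$$

*Moreover, for $j,j'\in J$,*

$$[\mathbf P_{\mathrm{LS}}]_{jj'}=\frac{r_{|j-j'|}}{h^2\lambda^2}+\sum_{l=1}^\infty(d_{j+l}+d_{j-l})(d_{j'+l}+d_{j'-l}).\tag{7}$$

The series in (7) is an analogue of Bartlett's formula for sample autocorrelations, cf. [10].

Condition (5) holds for every strictly stationary ergodic noise of finite variance, including i.i.d. noise and stably filtered i.i.d. noise. The statement in [1] lists no condition on the dependence between noise samples, but Section IV-B shows that one is needed. The following converse shows that (5) is the weakest possible condition on the noise alone.

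**Proposition 3.3.** *Fix $J$ and a noise satisfying (A3). If (6) holds for every system and input satisfying (A1) and (A2), or merely for $g=0$ and a Gaussian input, then (5) holds.*

*Remark 3.1.* White noise is sometimes defined as a sequence of independent zero-mean variables with a common variance and bounded fourth moments. Theorems 3.1 and 3.2 also hold under that convention. Identical distribution is used only for the law of large numbers for $e_n^2$ and for the second-order expansion of the characteristic function of $e_n$. With bounded fourth moments, the former follows from the proof of Lemma A.1(a), applied to the orthogonal variables $e_n^2-\lambda^2$, and the latter holds uniformly in $n$.

Mere uncorrelatedness is not sufficient. Multiplying an i.i.d. sequence by one independent $\{0,1\}$-valued fair coin gives an uncorrelated input that is identically zero with probability $1/2$.

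### B. A causal form of the input-residual correlation

Let $(c_k)_{k\in\mathbb Z}$ be square summable, let $j$ be an integer with $c_j=0$, and put

$$\eta_k=v_k+\sum_{n=1}^Nc_{k-n}e_n,\qquad k\in\mathbb Z.$$

Then

$$\sum_{m=1}^Ne_m\eta_{m+j}=\sum_{m=1}^Ne_mv_{m+j}+\sum_{m,n=1}^Nc_{j+m-n}e_me_n.$$

The diagonal of the double sum vanishes because $c_j=0$. Combining the terms $(m,n)$ and $(n,m)$ for $n=m-l<m$ turns the right side into $\sum_{m=1}^Ne_mz_m$, where

$$z_m=v_{m+j}+\sum_{l=1}^{m-1}(c_{j+l}+c_{j-l})e_{m-l},\qquad \|z_m\|^2\le\sigma^2+2\lambda^2\sum_kc_k^2.\tag{8}$$

The sum $\sum_{k=1}^Nu_{k-j}\eta_k$ consists of the same terms $e_m\eta_{m+j}$, except those with $m+j\notin\{1,\dots,N\}$. There are at most $|j|$ exceptions. In each of them the two factors are independent, again because $c_j=0$. Each therefore has second moment at most $\lambda^2(\sigma^2+\lambda^2\sum_kc_k^2)$. We have proved the following.

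**Proposition 3.4.** *Let $c$ be square summable with $c_j=0$, and let $z_m$ be given by (8). Then*

$$\sum_{k=1}^Nu_{k-j}\eta_k=\sum_{m=1}^Ne_mz_m+R_N,\qquad \sup_N\|R_N\|<\infty.\tag{9}$$

*The same holds with $v$ replaced by zero.*

Although $\eta_k$ involves future inputs and changes with $N$, the variable $z_m$ does neither.

## IV. Examples

### A. A single coefficient

Let $J=\{0\}$ and let the noise be i.i.d. Then (7) reads

$$P_{\mathrm{LS}}=\frac{\sigma^2}{h^2\lambda^2}+\sum_{l=1}^\infty(\rho_l^*+\rho_{-l}^*)^2.$$

The second term is the cost of undermodeling, and it does not decrease with the input power. The causal and non-causal coefficients are added before squaring because they multiply the same products $e_me_{m-l}$.

### B. A noise with a non-Gaussian limit

Let $g=0$ and $J=\{0\}$. Let $v_k=\xi$ for all $k\ge1$, where $\xi\sim\mathcal N(0,1)$ is independent of the input. Assumption (A3) holds, so the estimator is consistent. However,

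$$\sqrt N\hat\rho_N=\frac\xi h\cdot\frac{N^{-1/2}\sum_{k\le N}e_k}{N^{-1}\sum_{k\le N}e_k^2}\xrightarrow{\text{dist.}}\frac{\xi Z}{h\lambda},$$

where $Z$ is standard Gaussian and independent of $\xi$. This limit has kurtosis $9$, so it is not Gaussian. Condition (5) fails because the sample second moment of the noise is the random variable $\xi^2$.

## V. Conclusions

For sinc-interpolated white inputs, the correlation between regressor and residual is a martingale plus a remainder that is bounded in mean square. This identity gives strong consistency of the non-causal least-squares estimator under second-moment assumptions. Under the noise condition (5), which cannot be weakened, it also gives asymptotic normality and the covariance (7).

## Appendix

Besides elementary integration theory, we use three textbook facts:

- Averages of i.i.d. integrable variables converge to their mean, almost surely and in $L^1$.
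- Random vectors converge in distribution if and only if their characteristic functions converge pointwise to that of the limit.
- If $X_N\to X$ in distribution, and $A_N\to A$ and $B_N\to0$ in probability with $A$ constant, then $A_NX_N+B_N\to AX$ in distribution (Slutsky's lemma).

Let $\mathcal F_m$ be generated by $e_1,\dots,e_m$ and the entire sequence $v$. Then $e_m$ is independent of $\mathcal F_{m-1}$. The following lemma is classical [11]–[13], and we include its proof.

**Lemma A.1.** *Let $z_m$ be $\mathcal F_{m-1}$-measurable, with $\sup_m\|z_m\|<\infty$. Put $S_N=\sum_{m=1}^Ne_mz_m$ and $V_N=\frac1N\sum_{m=1}^Nz_m^2$.*

*(a) $S_N/N\to0$ almost surely and in $L^2$.*

*(b) If $V_N\to s^2$ in probability for a constant $s^2$, then $S_N/\sqrt N\to\mathcal N(0,\lambda^2s^2)$ in distribution.*

*Proof.* (a) The terms $e_mz_m$ are orthogonal, so there is a constant $C$ with

$$\|S_N-S_K\|^2=\lambda^2\sum_{m=K+1}^N\|z_m\|^2\le C(N-K),\qquad 0\le K\le N.\tag{10}$$

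Taking $K=0$ gives convergence in $L^2$. Now let $K_N=\lfloor\sqrt N\rfloor^2$, so that $N-K_N\le2\sqrt N$. Then

$$\mathbb E\Big[\sum_{n\ge1}\Big(\frac{S_{n^2}}{n^2}\Big)^2+\sum_{N\ge1}\Big(\frac{S_N-S_{K_N}}N\Big)^2\Big]\le\sum_{n\ge1}\frac C{n^2}+\sum_{N\ge1}\frac{2C}{N^{3/2}}<\infty.$$

The terms of both random series therefore tend to zero almost surely, and so does $S_N/N$.

(b) Fix an integer $q\ge1$, and cut $\{1,\dots,N\}$ into $q$ intervals at the points $\lfloor aN/q\rfloor$, $0<a<q$. By hypothesis, the sum of $z_m^2/N$ over each interval tends to $s^2/q$ in probability. Since $q$ is arbitrary, $\max_{m\le N}z_m^2/N\to0$ in probability.

Fix $t\in\mathbb R$ and put

$$\theta=\frac t{\sqrt N},\qquad \psi(x)=\mathbb E\exp(ixe_1),\qquad p_n=\prod_{m=1}^n\psi(\theta z_m),\qquad p_0=1.$$

Since $\psi(x)=\exp(-\lambda^2x^2/2+o(x^2))$ as $x\to0$, we obtain $p_N\to\kappa:=\exp(-t^2\lambda^2s^2/2)$ in probability.

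Let $T$ be the largest $n\in\{0,\dots,N\}$ with $|p_n|\ge\kappa/2$. Then $\mathbb P(T=N)\to1$. Because $|p_n|$ is non-increasing, the event $\{T\ge m\}=\{|p_m|\ge\kappa/2\}$ belongs to $\mathcal F_{m-1}$ for $1\le m\le N$. Consider the product

$$\frac{\exp(i\theta S_T)}{p_T}=\prod_{m=1}^NF_m,\qquad F_m=\begin{cases}\exp(i\theta e_mz_m)/\psi(\theta z_m)&\text{if }T\ge m,\\ 1&\text{otherwise.}\end{cases}$$

Each $F_m$ is $\mathcal F_m$-measurable, is bounded by $2/\kappa$, and has conditional mean one given $\mathcal F_{m-1}$. The product thus has mean one, and

$$\big|\mathbb E\exp(i\theta S_T)-\kappa\big|=\big|\mathbb E\{\exp(i\theta S_T)(1-\kappa/p_T)\}\big|\le\mathbb E|1-\kappa/p_T|.$$

The last integrand is at most $3$ and tends to zero in probability, so its mean tends to zero. Since $\mathbb P(T=N)\to1$, we conclude that $\mathbb E\exp(itS_N/\sqrt N)\to\kappa$. $\square$

*Proof of Theorem 3.1.* In (9), $\mathbb E\sum_N(R_N/N)^2<\infty$, so $R_N/N\to0$ almost surely. By Lemma A.1(a), the left side of (9) is therefore $o(N)$ almost surely. We apply this twice, for $j,j'\in J$.

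- With $c=hd$, it gives $\frac1N\sum_{k=1}^Nu_{k-j}w_k\to0$, by (3).
- With $c$ the unit pulse at $j'\ne j$ and $v$ replaced by zero, it gives $\frac1N\sum_{k=1}^Nu_{k-j}u_{k-j'}\to0$.

The i.i.d. law of large numbers gives $\frac1N\sum_{k=1}^Nu_{k-j}^2\to\lambda^2$. Hence, almost surely,

$$\frac1N\sum_{k=1}^N\boldsymbol\varphi_k\boldsymbol\varphi_k^\top\to h^2\lambda^2\mathbf I,\qquad \frac1N\sum_{k=1}^N\boldsymbol\varphi_kw_k\to\mathbf 0.\tag{11}$$

The matrix is thus invertible for all large $N$, and (4) gives the result. $\square$

*Proof of Theorem 3.2.* Fix $\boldsymbol\alpha\in\mathbb R^J$. Take (9) with $c=hd$, multiply by $h\alpha_j$, and sum over $j\in J$. In the notation of Lemma A.1, this gives

$$\boldsymbol\alpha^\top\sum_{k=1}^N\boldsymbol\varphi_kw_k=h(S_N+R_N),\qquad \sup_N\|R_N\|<\infty,\tag{12}$$

where now

$$z_m=\nu_m+\sum_{l\ge1}b_le_{m-l},\qquad \nu_m=\sum_{j\in J}\alpha_jv_{m+j},\qquad b_l=h\sum_{j\in J}\alpha_j(d_{j+l}+d_{j-l}).$$

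Note that $\sum_lb_l^2<\infty$. Let $\mathbf P$ be the matrix on the right of (7). We claim that

$$V_N\to s^2:=\sum_{j,j'\in J}\alpha_j\alpha_{j'}r_{|j-j'|}+\lambda^2\sum_{l\ge1}b_l^2=h^2\lambda^2\boldsymbol\alpha^\top\mathbf P\boldsymbol\alpha\quad\text{in }L^1.\tag{13}$$

To see this, let $\tilde z_m=\nu_m+\sum_{l=1}^Lb_le_{m-l}$, expand $\tilde z_m^2$, and average over $m\le N$. The resulting averages converge in $L^1$ as follows.

- The average of $\nu_m^2$ tends to the first sum in (13). This follows from (5), since shifting the time index changes only a bounded number of terms.
- The average of $e_{m-l}^2$ tends to $\lambda^2$.
- The averages of $e_{m-l}\nu_m$ and of $e_{m-l}e_{m-l'}$, $l<l'$, tend to zero by Lemma A.1(a), with $m-l$ as the time index.

By the Cauchy–Schwarz inequality,

$$\mathbb E|z_m^2-\tilde z_m^2|\le\|z_m+\tilde z_m\|\,\|z_m-\tilde z_m\|\le C'\Big(\sum_{l>L}b_l^2\Big)^{1/2},$$

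with $C'$ independent of $m$ and $L$. Letting $N\to\infty$ and then $L\to\infty$ proves (13).

Lemma A.1(b) and (12) now give

$$\frac1{\sqrt N}\boldsymbol\alpha^\top\sum_{k=1}^N\boldsymbol\varphi_kw_k\xrightarrow{\text{dist.}}\mathcal N(0,h^4\lambda^4\boldsymbol\alpha^\top\mathbf P\boldsymbol\alpha).$$

The second moment of the left side converges to the same variance, because $\|R_N\|$ is bounded and $\|S_N\|^2/N=\lambda^2\mathbb EV_N\to\lambda^2s^2$ by (10) and (13). Since $\boldsymbol\alpha$ is arbitrary, the limit $\mathbf P_{\mathrm{LS}}$ exists and equals $\mathbf P$, and

$$\frac1{\sqrt N}\sum_{k=1}^N\boldsymbol\varphi_kw_k\xrightarrow{\text{dist.}}\mathcal N(\mathbf 0,h^4\lambda^4\mathbf P).$$

Equations (4) and (11), with Slutsky's lemma, give (6). $\square$

*Proof of Proposition 3.3.* Equations (4), (11) and (12) were obtained without (5). For $g=0$ we have $z_m=\nu_m$ in (12). Put $s^2=h^2\lambda^2\boldsymbol\alpha^\top\mathbf P_{\mathrm{LS}}\boldsymbol\alpha$. The two parts of (6) then give

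$$S_N/\sqrt N\xrightarrow{\text{dist.}}\mathcal N(0,\lambda^2s^2),\qquad \mathbb EV_N\to s^2.$$

For a Gaussian input, the conditional law of $S_N/\sqrt N$ given $v$ is $\mathcal N(0,\lambda^2V_N)$. Taking characteristic functions gives $\mathbb E\exp(-aV_N)\to\exp(-as^2)$ for every $a>0$. The cases $a=1$ and $a=2$ imply $\|\exp(-V_N)-\exp(-s^2)\|\to0$, so $V_N\to s^2$ in probability. Since $V_N\ge0$, bounded convergence yields

$$\mathbb E|V_N-s^2|=2\,\mathbb E(s^2-V_N)^++\mathbb EV_N-s^2\to0.$$

Polarization in $\boldsymbol\alpha$ shows that $\frac1N\sum_{m=1}^Nv_{m+j}v_{m+j'}$ converges in $L^1$ to a constant for all $j,j'\in J$. A shift of the time index gives (5). $\square$
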